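# On the mixing rate needed for tightness of the empirical process under a Castellana–Leadbetter type condition

Claude

*Autonomous unpublished manuscript*

We study the empirical distribution function of a stationary process which satisfies Dehay's Castellana–Leadbetter type condition with rate $T^{-b}$, $b>0$, and whose mixing coefficients are $\mathcal O((\log t)^{-a})$, $a>1$. These assumptions force tightness of the empirical process exactly when $a>\max(3,2+2/b)$ in the case of strong mixing, and exactly when $a>2+2/b$ in the case of absolute regularity. Above these thresholds the functional central limit theorem is equivalent to the pointwise one. At and below them we construct empirical processes which have Gaussian finite-dimensional limits but are not tight. Strictly below them we determine the worst possible order of the Kolmogorov–Smirnov statistic. For pairwise independent stationary sequences the two thresholds are $3$ and $2$.

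*Keywords:* absolute regularity; continuous time; counterexample; empirical distribution function; pairwise independence; strong mixing; tightness

## 1. Introduction

Let $X=\{X_t,\ t\ge0\}$ be a real stationary process with marginal distribution function $F$, and put
$$\hat F_T(x):=\frac1T\int_0^T\mathbb I_{\{X_s\le x\}}\,ds,\qquad \hat G_T(x):=\sqrt T\{\hat F_T(x)-F(x)\}.$$
Dehay (2005) studied $\hat G_T$ under two kinds of hypotheses. His condition (CL\*), modelled on Castellana and Leadbetter (1986), involves only two-dimensional laws and gives the limiting covariance. His functional central limit theorem (Theorem 5.2) assumes strong mixing with $\alpha(t)=\mathcal O(t^{-\gamma})$, $\gamma>1$. We ask how far this mixing rate can be lowered when the two-dimensional laws are under control.

For sequences, the condition $\gamma>1$ is due to Rio (2000, Theorem 7.2), who also treats summable coefficients of absolute regularity (Chapter 8). Dedecker (2010) uses weaker coefficients with the same polynomial decay. Dehling *et al.* (2009) deduce tightness from a central limit theorem and a fourth-moment bound. Logarithmic rates are known to suffice for $\rho$-mixing sequences (see Shao and Yu 1996). These results rest on summable coefficients or on moment inequalities of order greater than two. Second moments alone give the Rademacher–Menshov bound $\sup_x|\hat G_T(x)|=\mathcal O_{\rm P}(\log T)$ (see Rio 2000, Proposition 7.1).

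We show that a logarithmic mixing rate removes this logarithm, and we find the critical rates. For a pairwise independent stationary sequence with mixing coefficients $\mathcal O((\log n)^{-a})$, the answer is as follows.

| | Tightness always holds if and only if | Worst order of $\sup_x\lvert\hat G_n(x)\rvert$ |
|---|---|---|
| Strong mixing | $a>3$ | $(\log n)^{(3-a)/2}$ for $1<a<3$ |
| Absolute regularity | $a>2$ | $(\log n)^{(2-a)/2}$ for $1<a<2$ |

To our knowledge both the positive and the negative statements are new. The positive ones need no central limit theorem, which can fail for pairwise independent absolutely regular sequences (Bradley 1989).

The upper bounds come from chi-square statistics on fine partitions. The two-dimensional laws fix the mean of such a statistic. Mixing keeps its typical value from falling much below the mean, so little mass is left for large values. To show this we double the time span repeatedly, as is done for variances of $\rho$-mixing sums (Ibragimov 1975).

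The counterexamples remove as much typical variance as the mixing rate allows and restore it through rare events. That device goes back to Herrndorf (1983) and Bradley (1989). Our rare events have the shape of Menshov's example for orthogonal series (see Kashin and Saakyan 1989).

Section 2 gives the hypotheses and Section 3 the results. The upper bounds are proved in Section 4, and the counterexamples are built in Section 5.

## 2. Background and hypotheses

Processes are measurable and strictly stationary. Let $\mu$ be the law of $X_0$, let $\mu^{(2)}_t$ be that of $(X_0,X_t)$, and set
$$\Gamma_T:=\int_0^T(\mu_t^{(2)}-\mu\otimes\mu)\,dt.$$
Dehay's condition (CL\*) asks that $\Gamma_T$ converge setwise to a finite signed measure $\Gamma$. We use it with a rate $b>0$:

**(CL\*$_b$)** $\ \Gamma_T(A)-\Gamma(A)=\mathcal O(T^{-b})$ for every Borel set $A\subset\mathbb R^2$.

Consider the σ-fields $\sigma(X_u,u\le s)$ and $\sigma(X_u,u\ge s+t)$. Let $\alpha(t)$ be the supremum of $|{\rm P}(E\cap E')-{\rm P}(E){\rm P}(E')|$ over $s$ and over events $E$, $E'$ in these two σ-fields. Let $\beta(t)$ be the supremum over $s$ of the variation distance between their joint law and the product of their laws. For $a>1$ we consider:

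**(SM$_a$)** $\ \alpha(t)=\mathcal O((\log t)^{-a})$.

**(AR$_a$)** $\ \beta(t)=\mathcal O((\log t)^{-a})$.

*Remark 1.* Apply Nikodym's boundedness theorem to the measures $T^b(\Gamma_T-\Gamma)$, $T\ge1$. It shows that (CL\*$_b$) is equivalent to $\|\Gamma_T-\Gamma\|=\mathcal O(T^{-b})$ in total variation norm.

*Remark 2.* Let $\lambda$ be the uniform law on $(0,1]$, and let $\lambda_\Delta$ be its image on the diagonal. The *refresh process* draws a new independent value from $\lambda$ at each jump of a unit Poisson process. It is a Markov process with $\beta(t)\le e^{-t}$ and $\mu_t^{(2)}=e^{-t}\lambda_\Delta+(1-e^{-t})\lambda\otimes\lambda$. Any process with these two-dimensional laws satisfies (CL\*$_b$) for every $b$.

We use three standard facts.

**(S1)** Two real variables with ranges of lengths $c_1,c_2$ and strong-mixing coefficient $\alpha$ have covariance at most $c_1c_2\alpha$ in modulus. For complex variables bounded by $1$ the bound is $16\alpha$.

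**(S2)** For countably many independent pairs of σ-fields, the strong-mixing coefficient between the two joins is at most the sum of the individual coefficients. Their maximal correlation is the supremum of the individual ones (Csáki and Fischer 1963). See Bradley (2005, Theorem 5.1).

**(S3)** Let $S_n$ be the partial sums of a centred, square integrable, strongly mixing stationary sequence, with $\sigma_n^2:=\operatorname{var}S_n\to\infty$. If $S_n^2/\sigma_n^2$ is uniformly integrable, then $S_n/\sigma_n\to\mathcal N(0,1)$ in law (Denker 1986; Mori and Yoshihara 1986).

We have $\sup_x|\hat G_T(x)-\hat G_{[T]}(x)|\le3[T]^{-1/2}$. Hence, for a strongly mixing process satisfying (CL\*), fact (S3) and the Cramér–Wold device give Gaussian finite-dimensional limits as soon as $\{\hat G_n(x)^2\}_{n\geq1}$ is uniformly integrable for each $x$.

## 3. Weak convergence

Define
$$\kappa:=\min\Big\{a-1,\frac{ab}{1+b}\Big\}\ \text{ under (SM}_a),\qquad \kappa:=\frac{ab}{1+b}\ \text{ under (AR}_a).$$
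Thus $\kappa>2$ means $a>\max(3,2+2/b)$ in the first case and $a>2+2/b$ in the second. Write
$$\|\hat G_T\|_\infty:=\sup_x|\hat G_T(x)|,\qquad \omega_T(\delta):=\sup_{|F(x)-F(y)|<\delta}|\hat G_T(x)-\hat G_T(y)|.$$

### 3.1. Tightness

The function $F$ may have jumps.

**Theorem 3.1.** *Assume* (CL\*$_b$) *and either* (SM$_a$) *or* (AR$_a$)*, with $a>1$ and $b>0$. Then, as $T\to\infty$,*
$$\big({\rm E}\|\hat G_T\|_\infty^2\big)^{1/2}=\begin{cases}\mathcal O(1),&\kappa>2,\\ \mathcal O(\log\log T),&\kappa=2,\\ \mathcal O\big((\log T)^{1-\kappa/2}\big),&\kappa<2.\end{cases}$$
*If $\kappa>2$, then $\hat G_T$ is asymptotically tight, and*
$$\lim_{\delta\to0}\limsup_{T\to\infty}{\rm E}\,\omega_T(\delta)^2=0.\tag{3.1}$$

Let $C(x,y):=\lim_T\operatorname{cov}\{\hat G_T(x),\hat G_T(y)\}$, which exists under (CL\*).

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1 with $\kappa>2$, the following are equivalent:*

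(i) *$\hat G_T(x)\to\mathcal N(0,C(x,x))$ in law for every $x$;*

(ii) *$\hat G_T$ converges in law, for the uniform metric, to a tight centred Gaussian process with covariance $C$.*

**Proof.** Under (i), the convergence of second moments makes $\hat G_n(x)^2$ uniformly integrable. So the finite-dimensional laws converge by (S3). With (3.1) this gives (ii) (Pollard 1990, Theorem 10.2). The converse is immediate. □

### 3.2. Optimality

**Theorem 3.3.** *Fix $a>1$, $b>0$ and one of the conditions* (SM$_a$)*,* (AR$_a$)*. Suppose that $\kappa\le2$. There is a stationary process with marginal law $\lambda$, satisfying that condition and* (CL\*$_b$)*, such that:*

(i) *the finite-dimensional laws of $\hat G_T$ converge to those of a positive multiple of the Brownian bridge;*

(ii) *for some $c>0$ and every $\delta>0$,*
$$\limsup_{T\to\infty}{\rm P}\big\{\omega_T(\delta)\ge c(\log T)^{1-\kappa/2}\big\}\ge c.$$

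*In the case of* (SM$_a$) *with $\kappa=a-1$, the process can have exactly the two-dimensional laws of the refresh process.*

Thus tightness and the functional central limit theorem can fail whenever $\kappa\le2$. Since $\omega_T(\delta)\le2\|\hat G_T\|_\infty$, the order in Theorem 3.1 is attained along a subsequence when $\kappa<2$. We do not claim that the bound $\log\log T$ at $\kappa=2$ is sharp.

The same proofs cover sequences $(U_i)$, for which $\hat F_n$ is the usual empirical distribution function.

**Theorem 3.4.** *Theorem 3.1, Corollary 3.2 and Theorem 3.3* (i)–(ii) *hold for stationary sequences when* (CL\*$_b$) *is replaced by pairwise independence, with $\kappa=a-1$ under* (SM$_a$) *and $\kappa=a$ under* (AR$_a$)*, $a>1$.*

We refer to this setting as the *discrete case* and treat it alongside the continuous one.

## 4. Proof of Theorem 3.1

The letters $C,c$ denote positive constants which may change from line to line.

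### 4.1. Reduction to one dyadic level

Let $K(x,\cdot)$ be the uniform law on $[F(x-),F(x)]$, or the point mass if this interval is degenerate. Put $Y_i:=\int_{i-1}^iK(X_s,\cdot)\,ds$, or $Y_i:=K(U_i,\cdot)$ in the discrete case. This is a stationary sequence of random probability measures with mean $\lambda$. It inherits the mixing rate, and we extend it to $i\in\mathbb Z$.

Let $S_n:=\sum_{i=1}^n(Y_i-\lambda)$. For $\mu$-almost every $z$ we have $K(z,(0,F(x)])=\mathbb I_{\{z\le x\}}$ for all $x$. Hence, almost surely, $\hat G_n(x)=n^{-1/2}S_n(0,F(x)]$ for all $x$.

Define
$$\Lambda_y:=\sum_{|u|\le y}\{{\rm E}(Y_0\otimes Y_u)-\lambda\otimes\lambda\},\qquad \bar\Lambda_n:=\frac1n\sum_{y=0}^{n-1}\Lambda_y=\frac1n{\rm E}(S_n\otimes S_n).$$
The measure $\Lambda_y$ is the image under $K\otimes K$ of $\int_y^{y+1}(\Gamma_s+\Gamma_s^\top)\,ds$, where $\top$ exchanges the coordinates. So $\|\Lambda_y-\Lambda\|\le C(y+1)^{-b}$ for some $\Lambda$. In the discrete case $\Lambda_y=\Lambda$ for all $y$. It follows that
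$$\|\bar\Lambda_n\|\le C,\qquad\|\bar\Lambda_n-\Lambda\|\le Cn^{-c},\qquad|\bar\Lambda_n|(A\times(0,1])\le C\lambda(A)^c.\tag{4.1}$$
For the last bound, use $|\Lambda_y|(A\times(0,1])\le2(2y+1)\lambda(A)$ for $y\le\lceil\lambda(A)^{-1/2}\rceil$, and the rate of convergence for larger $y$.

Let $\mathcal D_j$ be the partition of $(0,1]$ into $2^j$ equal intervals, and put $\Delta_j:=N^{-1/2}\max_{A\in\mathcal D_j}|S_N(A)|$.

**Proposition 4.1.** *For $j\ge1$ and $N\ge2^j$,*
$${\rm E}\,\Delta_j^2\le Cj^{-\kappa}+C\,\mathbb I_{\{a\le2\}}\min(1,2^{-cj}\log N).$$

This implies the theorem by the usual chaining, as in Rio (2000) and Dehay (2005). Let $J:=[\log_2N]$. If $I\subset A\in\mathcal D_J$, then $-2\le S_N(I)\le S_N(A)+2$. Binary expansion therefore gives, for $1\le k\le J$,
$$\|\hat G_N\|_\infty\le2\sum_{j=1}^J\Delta_j+\frac2{\sqrt N},\qquad\omega_N(2^{-k})\le5\sum_{j=k}^J\Delta_j+\frac4{\sqrt N}.$$
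Now sum the ${\rm L}^2$ norms. The extra term for $a\le2$ contributes $\mathcal O(\log\log N)$, and in that case $\kappa\le2$.

### 4.2. A local chi-square statistic

By (4.1), ${\rm E}\Delta_j^2\le C$, so we may suppose $j$ large. Put $m:=2^j$ and $R:=2^{\sqrt j}$. We write $\varepsilon_j$ for any bound of the form $C2^{-cj}$. Such bounds absorb fixed powers of $j$ and of $R$.

Fix $B\in\mathcal D_{[\sqrt j]}$, and let $A$ range over the cells of $\mathcal D_j$ contained in $B$. Set
$$v_B:=\sum_A\Lambda(A\times A)\ge0,\qquad w_B:=v_B+\lambda(B),\qquad v:=v_B/w_B\in[0,1].$$
Take $y:=\lceil j^{a/(1+b)}\rceil$, or $y:=1$ in the discrete case, and put
$$\eta_B:=|\Lambda_y-\Lambda|(B\times B)/w_B,\qquad\delta_B:=\eta_B+yj^{-a}.$$
Then
$$\frac1R\le w_B\le CR^{-c},\qquad\sum_Bw_B\le C,\qquad\sum_Bw_B\delta_B\le Cj^{-\kappa}.\tag{4.2}$$

For an interval $I$ of integers, let $Z(I)$ be the Euclidean vector with coordinates $w_B^{-1/2}\sum_{i\in I}(Y_i(A)-1/m)$. Put
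$$Z_n:=Z(0,n],\qquad Q_n:=|Z_n|^2/n.$$
If $Z'$ is an independent copy of $Z$, then (4.1) gives, for all $n,n'$,
$${\rm E}|Z_n|^2\le CRn,\qquad{\rm E}\langle Z_n,Z'_{n'}\rangle^2=\frac{nn'}{w_B^2}\sum_{A,A'}\bar\Lambda_n(A\times A')\bar\Lambda_{n'}(A\times A')\le nn'\varepsilon_j.\tag{4.3}$$
It also gives ${\rm E}Q_n\le v+\varepsilon_j\le2$ for $n\ge m^{1/4}$.

We measure how far $Q_n$ falls below $v$ by
$$D_n(s):=v+s^{-1}\log{\rm E}\,e^{-sQ_n},\qquad0<s\le1.$$
This is at most $1$, and it is non-decreasing in $s$ by Lyapunov's inequality.

**Lemma 4.2.** *For $n\ge m^{1/4}$, we have ${\rm E}(Q_n-2)_+\le2D_n(1)_++\varepsilon_j$.*

**Proof.** Apply $(z-1)_+\le e^{-z}-1+z$ to $z=Q_n-v$. The expectation of the right-hand side is at most $e^{D_n(1)}-1+\varepsilon_j$. □

**Lemma 4.3.** *For $m^{1/4}\le n\le m^{1/2}$, we have $D_n(1)\le C\delta_B$.*

**Proof.** Let
$$W_i:=\sum_AY_i(A)\Big\{Y_i(A)+2\sum_{u=1}^yY_{i+u}(A)\Big\}.$$
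Then $0\le W_i\le(2y+1)Y_i(B)$ and ${\rm E}W_i\ge w_B(v-\eta_B)$. The $Y_i(A)$ are non-negative, so expanding the squares gives
$$\sum_AS_n(A)^2\ge\sum_{i=1}^{n-y}W_i-2n^2/m.$$

Put $p:=[n^{1/2}]$, $g:=[n^{1/4}]$ and $r:=[n/(p+g)]$. In $(0,n]$ take $r$ blocks of length $p$, each followed by a gap of length $g\ge2y$. Let $M:=4y+2$, and let $\chi_u$ be the minimum of $M$ and $(pw_B)^{-1}\sum W_i$, where the sum runs over the $u$th block. Since $\lambda(B)\le w_B$, the truncation lowers the mean by at most $(2y+1){\rm E}|S_p(B)|/(pw_B)\le\varepsilon_j$. Hence
$$Q_n\ge\frac1r\sum_{u=1}^r\chi_u-\varepsilon_j,\qquad{\rm E}\chi_u\ge v-\eta_B-\varepsilon_j.$$

Each $e^{-\chi_u/r}$ has range of length at most $M/r$. Using (S1) $r-1$ times, we get
$${\rm E}\prod_ue^{-\chi_u/r}\le\prod_u{\rm E}e^{-\chi_u/r}+CMj^{-a}\le\exp\Big(-{\rm E}\chi_1+\frac{M^2}{2r}\Big)+CMj^{-a}.$$
Take logarithms, recalling that $v\le1$. □

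### 4.3. Longer time spans

**Lemma 4.4.** *Let $N>m^{1/2}$ and $n:=[(N-\sqrt N)/2]$. For $0<s\le1$,*
$$D_N(s)\le D_n(s/2)+C\{s^{-1}(\log N)^{-a}+s\varepsilon_j+RN^{-1/4}\}.$$

**Proof.** Let $Z^*:=Z(N-n,N]$. The gap $N-2n$ is of order $\sqrt N$, so (4.3) and the Cauchy–Schwarz inequality give
$${\rm E}\big|Q_N-|Z_n+Z^*|^2/(2n)\big|\le CRN^{-1/4}.$$
The function $z\mapsto\exp(-s|z|^2/(2n))$ is the characteristic function of a Gaussian law. By (S1), replacing $Z^*$ by an independent copy $Z_n'$ of $Z_n$ therefore changes ${\rm E}\exp(-s|Z_n+Z^*|^2/(2n))$ by at most $C(\log N)^{-a}$. This bound does not depend on the dimension.

Write $s|Z_n+Z_n'|^2/(2n)=q+d$, where $q:=s(Q_n+Q_n')/2$ and $d:=s\langle Z_n,Z'_n\rangle/n$. Both $q$ and $q+d$ are non-negative, so
$$e^{-q-d}\le e^{-q}-de^{-q}+d^2/2.$$
Moreover ${\rm E}(de^{-q})=(s/n)\,|{\rm E}(Z_ne^{-sQ_n/2})|^2\ge0$, and ${\rm E}d^2\le s^2\varepsilon_j$ by (4.3). Thus
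$${\rm E}e^{-sQ_N}\le({\rm E}e^{-sQ_n/2})^2+C\{(\log N)^{-a}+s^2\varepsilon_j+sRN^{-1/4}\}.$$
The square on the right is at least $e^{-2}$ by Jensen's inequality. Take logarithms and divide by $s$. □

Lemma 4.4 costs one mixing coefficient per doubling. Under absolute regularity, one coefficient covers many doublings at once.

**Lemma 4.5.** *Under* (AR$_a$)*, we have $D_n(1)\le C\delta_B$ for $m\le n\le2^R$.*

**Proof.** Let $p:=2^{[j/2]}$. Rounding $n$ down to a multiple $rp$ changes $Q_n$ by at most $\varepsilon_j$ in ${\rm L}^1$, so assume $n=rp$. Call the multiples of $p$ in $[0,n]$ *cuts*. A cut $t$ is *good* if
$$|\langle Z(u,t],Z(t,u']\rangle|\le R^{-2}(u'-u)\qquad\text{for all cuts }u<t<u'.$$
In particular $0$ and $n$ are good.

We first show that a given cut $t$ is bad with probability at most $Cj^{-a}$. Put $g:=[\sqrt p]$ and split $Z(t,u']=Z(t,t+g]+Z(t+g,u']$. Group the pairs $(u,u')$ according to $2^{l-1}<u'-u\le2^l$, so that $2^l\ge p$ and $l\le R+1$.

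An initial or final segment of an interval of length $2^l$ is a union of at most $l+1$ of its dyadic subintervals. All the dyadic subintervals together have length $(l+1)2^l$. Hence (4.3) gives
$$2^{-l}\,{\rm E}\big\{\max_u|Z(u,t]|\,|Z(t,t+g]|\big\}\le C(l+1)R\sqrt{g/p}\le\varepsilon_j.$$
If $(Y_i)_{i\le t}$ and $(Y_i)_{i>t+g}$ were independent, (4.3) would also give
$$4^{-l}\,{\rm E}\max_{u,u'}\langle Z(u,t],Z(t+g,u']\rangle^2\le(l+1)^4\varepsilon_j.$$
Use Markov's inequality and sum over $l$. Passing from the product law to the true joint law costs one coefficient of absolute regularity, which is at most $Cj^{-a}$. This proves the claim.

The good cuts divide $(0,n]$ into *pieces*. For good cuts $u<u'$ we have
$$|Z(u,u']|^2\ge\sum_{\text{pieces }I\subset(u,u']}|Z(I)|^2-4R^{-2}(u'-u)\log_2(u'-u).\tag{4.4}$$
Indeed, let $(t,t']$ be the piece containing the midpoint. Expand the square at $t$ and then at $t'$. The two cross terms total at least $-4R^{-2}(u'-u)$. The intervals $(u,t]$ and $(t',u']$ have at most half the original length, so (4.4) follows by induction.

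Let $q_i:=\min\{2,|Z((i-1)p,ip]|^2/p\}$, and let $f$ be the number of bad cuts divided by $r$. A block of length $p$ between two good cuts is a piece. So (4.4) gives $Q_n\ge r^{-1}\sum_iq_i-4f-4/R$. The function $e^{-z}$ is convex, decreasing and $1$-Lipschitz on $[0,\infty)$, whence
$${\rm E}e^{-Q_n}\le{\rm E}e^{-q_1}+Cj^{-a}\le{\rm E}e^{-Q_p}+{\rm E}(Q_p-2)_++Cj^{-a}.$$
Since ${\rm E}e^{-Q_p}\ge e^{-2}$, Lemmas 4.2 and 4.3 finish the proof. □

**Proof of Proposition 4.1.** Let $h:=j/2$ under (SM$_a$) and $h:=R$ under (AR$_a$). Put $N_0:=N$ and $N_{i+1}:=[(N_i-\sqrt{N_i})/2]$, and stop at the first $r$ with $N_r\le2^h$. If $r\ge1$, then $N_r\ge2^{h-2}$. In every case Lemma 4.3 or Lemma 4.5 gives $D_{N_r}(1)\le C\delta_B$.

Suppose $r\ge1$. The numbers $l_i:=\log_2N_i$ are at least $h/2$ and at least $1$ apart. Let $\theta:=a/2$ if $a>2$ and $\theta:=0$ otherwise, and set
$$s_i:=\max\{2^{-i},(h/(2l_i))^\theta\}.$$
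Then $s_0=1$ and $s_i/2\le s_{i+1}\le1$. Also $\sum_is_i^{-1}l_i^{-a}\le Ch^{1-a}$, while $\sum_is_i$ is at most $Ch$ if $a>2$ and at most $C\log N$ otherwise.

Apply Lemma 4.4 at each $(N_i,s_i)$, $i<r$, and use monotonicity in $s$. We obtain
$$D_N(1)\le C\delta_B+Ch^{1-a}+\varepsilon_j(1+\mathbb I_{\{a\le2\}}\log N),$$
which also holds if $r=0$. Under either mixing condition $h^{1-a}\le Cj^{-\kappa}$. Finally, showing the dependence of $Q_N$ on $B$,
$$\Delta_j^2\le\max_Bw_BQ_N^B\le2\max_Bw_B+\sum_Bw_B(Q^B_N-2)_+.$$
The result follows from Lemma 4.2, (4.2) and ${\rm E}\Delta_j^2\le C$. □

## 5. Proof of Theorem 3.3

Section 5.2 treats the exponent $ab/(1+b)$ with an absolutely regular process. Section 5.3 treats the exponent $a-1$ with a strongly mixing one. Since (AR$_a$) implies (SM$_a$), these cover all cases.

Throughout, $J_k:=2^k$ and $m_k:=2^{J_k}$ for $k\ge k_0$, with $k_0$ large. We write $\hat G_T(f):=\int f\,d\hat G_T$, and $\hat G_T(I)$ when $f=\mathbb I_I$.

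### 5.1. Menshov's function

**Lemma 5.1.** *Let $m=m_k$. There is a random function $H_k$ on $(0,1]$ with $|H_k|\le2m$ and $\int H_k\,d\lambda=0$, such that*
$${\rm E}H_k(x)H_k(x')=P_k(x,x'):=m\,\mathbb I_{\{x,x'\text{ lie in the same cell of }\mathcal D_{J_k}\}}-1.$$
*It is the product of a fair sign and an independent random function. The latter determines an interval $I$ of length $m^{-1/2}$ with $|\int_IH_k\,d\lambda|\ge J_k/10$.*

**Proof.** For $0\le u,u'<m$, let
$$M_{uu'}:=\frac1{m\sin(\pi(u-u'+\frac12)/m)}.$$
Up to unimodular row and column factors, these are the inner products between two orthonormal bases of $\mathbb C^m$, namely the exponentials with frequencies $(u+\frac12)/m$ and $u'/m$. So $M$ is orthogonal.

Choose a column $u'$ uniformly. Take the function equal to $mM_{uu'}$ on the $u$th cell, subtract its integral, and multiply by a fair sign. This gives the bound and the covariance.

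Let $I$ consist of the $\sqrt m$ cells starting at $u'$ if $u'<m/2$, and of the $\sqrt m$ cells preceding $u'$ otherwise. On these cells the entries have one sign, and their moduli are at least $1/(\pi(i+\frac12))$, $0\le i<\sqrt m$. Centring changes the integral over $I$ by at most $m^{-1/2}|\sum_uM_{uu'}|\le1$. Hence $|\int_IH_k\,d\lambda|\ge(\log m)/(2\pi)-1\ge J_k/10$. □

### 5.2. An absolutely regular example

**Construction.** A *word of type $k$* is a vector of $L:=m_k^3$ points of $(0,1]$, called letters. It is of one of two kinds.

- With probability $\pi_k:=4m_k^2/(L-1+4m_k^2)$ it is *tilted*. Given a copy of $H_k$, its letters are independent with density $1+H_k/(2m_k)$.
- Otherwise it is *balanced*. We draw $L/m_k$ independent uniform points in each cell of $\mathcal D_{J_k}$ and list them all in random order.

Two letters have joint density $1+P_k/(4m_k^2)$ in the first case and $1-P_k/(L-1)$ in the second. By the choice of $\pi_k$, the letters of a word are uniform and pairwise independent.

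Let $y_k:=J_k^{a/(1+b)}$ and $\ell_k:=y_km_k^3$. *Episodes* of type $k$ are time intervals of length $\ell_k$. Their starting points form independent Poisson processes on $\mathbb R$ with rates $J_k^{-a}/\ell_k$. Each episode carries an independent word of its type and displays each letter in turn for a time $y_k$. Only finitely many episodes meet a bounded interval.

Let $X_t$ be the letter displayed by the episode of highest type covering $t$, with ties going to the latest start. If no episode covers $t$, use the value of an independent refresh process, whose successive values we also call letters.

In the discrete case take $y_k=1$, use an independent uniform sequence as background, and observe at integer times. Then different times show different letters, so the sequence is pairwise independent. The arguments below apply with sums in place of time integrals.

**Dependence conditions.** Given the positions of the episodes and of the refresh times, $X_0$ and $X_t$ are either the same letter or independent. Thus
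$$\mu_t^{(2)}-\lambda\otimes\lambda=p(t)(\lambda_\Delta-\lambda\otimes\lambda),\qquad0\le p(t)\le\bar p(t):=e^{-t}+\sum_kJ_k^{-a}\mathbb I_{\{t\le y_k\}}.\tag{5.1}$$
Since $J_k^{-a}y_k=y_k^{-b}$ and $y_k$ grows geometrically, (CL\*$_b$) holds.

After deleting the episodes which cover both $0$ and $t$, the past and the future use independent families of episodes. Therefore
$$\beta(t)\le e^{-t}+3\sum_{\ell_k\ge t}J_k^{-a}=\mathcal O((\log t)^{-a}).$$

**Property (i).** Let $f$ be bounded and centred, and let $X^K$ be built from the episodes of type at most $K$. This process is exponentially mixing, so its normalized integrals of $f$ are bounded in ${\rm L}^4$ (Rio 2000, Chapter 2).

It differs from $X$ only on the union $E_K$ of the other episodes. Conditioning as for (5.1), the integrals of $f(X_t)$ and of $f(X^K_t)$ over $E_K\cap[0,T]$ have second moments at most
$$CT\int_0^\infty\min\{{\rm P}(0\in E_K),\bar p(t)\}\,dt.$$
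The integral tends to $0$ as $K\to\infty$. So $\hat G_T(f)^2$ is uniformly integrable, and (i) follows from (S3) and (5.1).

**Property (ii).** Let $T_k:=J_k^a\ell_k/\pi_k\sim J_k^ay_km_k^4/4$. With probability tending to $e^{-1}$, exactly one tilted episode of type $k$ lies inside $[0,T_k]$. Condition on this event.

The remaining configuration is independent of that episode. Its law is the original law conditioned on having no such episode, an event of probability at least $e^{-1}$. So the probability that another episode of type at least $k$ meets ours is at most $2e\sum_{k'\ge k}J_{k'}^{-a}\to0$.

Let $I$ be the interval attached to our episode by Lemma 5.1. Given its function $H_k$, the sum of $y_k(\mathbb I_I-\lambda(I))$ over its letters has mean at least $y_km_k^2J_k/20$ in modulus, and standard deviation at most $y_km_k^{3/2}$. By (5.1), the rest of $[0,T_k]$ contributes to $\sqrt{T_k}\,\hat G_{T_k}(I)$ a term with second moment at most $CT_k\lambda(I)=o(T_k)$.

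Now $y_kJ_k^{-a}=J_k^{-\kappa}$ and $\kappa\le2$. Hence, with conditional probability tending to one,
$$|\hat G_{T_k}(I)|\ge c\,J_k(y_kJ_k^{-a})^{1/2}=c\,J_k^{1-\kappa/2}.$$
Since $\log T_k\asymp J_k$ and $\lambda(I)\to0$, this proves (ii).

### 5.3. A strongly mixing example

Let $1<a\le3$. We build a pairwise independent sequence from three independent parts: rare bursts, a negatively correlated sequence which almost cancels their covariance, and a small correction. Constants in Steps 1–3 do not depend on $k_0$. For a dyadic interval $A$, let $h_A$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere.

**Lemma 5.2.** *Suppose $\sum_{n\ge1}|r(n)|\le1/8$. There is a centred stationary sequence of signs $(\xi_i)_{i\in\mathbb Z}$ such that:*

(a) *${\rm E}\xi_0\xi_n=r(n)$ for $n\ge1$;*

(b) *the maximal correlation between $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge n}$ is at most $\pi^2\sup_{t\ge n}t|r(t)|$;*

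(c) *${\rm E}(\sum_i\tau_i\xi_i)^4\le C(\sum_i\tau_i^2)^2$ for all finitely supported real weights, with $C$ absolute.*

**Proof.** The correlations $\sin(\pi r(n)/2)$ define a stationary Gaussian sequence with unit variance, whose covariance operator has spectrum in $[1/2,3/2]$. Let $\xi_i$ be its signs. The arcsine formula gives (a).

For Gaussian families, maximal correlation equals maximal linear correlation (Kolmogorov and Rozanov 1960). So (b) follows from Hilbert's inequality $\sum_{i,i'\ge0}|u_iv_{i'}|/(i+i'+1)\le\pi\|u\|_2\|v\|_2$.

For (c), write the Gaussian sequence as independent $\mathcal N(0,1/2)$ noise plus a Gaussian sequence $(z_i)$ with covariance operator at most the identity. Given $z$, the signs are independent with means $\phi(z_i)$, where $\phi$ is odd and $2$-Lipschitz. Apply Hoeffding's inequality to $\sum\tau_i(\xi_i-\phi(z_i))$ and Gaussian concentration to $\sum\tau_i\phi(z_i)$. □

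**Step 1: bursts.** For each $k\geq k_0$ and each integer $l$ with $40J_k<l\le41J_k$, put
$$\theta_l:=m_k^{38}2^{-l},\qquad p_l:=J_k^{-a}2^lm_k^{-76}\le2^{-l/2}.$$
Let $(g^l_i)_{i\in\mathbb Z}$ be independent stationary Markov chains whose values are functions. At each step, chain $l$ keeps its value with probability $\exp(-2^{-l})$ and is otherwise redrawn. A draw is a fresh copy of $\theta_lH_k$ with probability $p_l$, and is $0$ otherwise.

Then $\sum_l|g^l_i|\le\sum_k2/m_k\le1/2$. Chain $l$ has strong-mixing coefficient at most $p_l\exp(-t2^{-l})$. By (S2), the whole family has coefficient $\mathcal O(t^{-1/2})$.

Let $g_i:=\sum_lg_i^l$. For $A\in\mathcal D_j$ and any dyadic $A'$, Lemma 5.1 gives
$${\rm E}\Big\{\int h_Ag_0\,d\lambda\int h_{A'}g_t\,d\lambda\Big\}=\mathbb I_{\{A=A'\}}2^{-j}\psi_j(t),\tag{5.2}$$
where
$$\psi_j(t):=\sum_{k:J_k>j}\ \sum_{40J_k<l\le41J_k}J_k^{-a}2^{-l}e^{-t2^{-l}}.$$
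Let $L_j$ be the least $2^l$ in this sum, so that $L_j\ge\max(2^j,m_{k_0})^{40}$. Splitting the sum at $2^l=t$ gives, for real $t\ge0$,
$$\psi_j(t)\le\frac C{(t+L_j)\log^a(t+L_j)},\qquad|\psi_j'(t)|\le\frac C{(t+L_j)^2}.\tag{5.3}$$
Also $\int_0^\infty\psi_j\le\sum_kJ_k^{1-a}\le1/8$ for large $k_0$.

**Step 2: a tree of switches.** Put $r_j(n):=-2^j\psi_j(2^jn)$. As $\psi_j$ decreases, $\sum_n|r_j(n)|\le1/8$. Attach to each $A\in\mathcal D_j$, $j\ge0$, an independent sequence $\xi^A$ given by Lemma 5.2 with covariance $r_j$. By (5.3), its maximal correlation at lag $n\geq1$ is at most
$$C(j+\log(n+1))^{-a}.\tag{5.4}$$

Balls indexed by $i\in\mathbb Z$ enter the dyadic tree at $(0,1]$. Number the balls reaching $A$ consecutively in the order of $i$, giving the number $0$ to the last one with $i\le0$. Ball number $n$ moves to the left half of $A$ if $\xi^A_n=1$, and to the right half otherwise. This is a stack representation in the sense of Diaconis and Fulton (1991). By ergodicity of the $\xi^A$, every cell receives infinitely many balls in both time directions.

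Let $V_i$ be the limiting position of ball $i$, and let $N_A(t)$ count the balls $1\le i\le t$ which reach $A$. Let $\mathcal G_j$ be generated by the sequences at levels $0,\dots,j-1$.

For $A\in\mathcal D_j$, the count $N_A(t)$ is $\mathcal G_j$-measurable. Given $\mathcal G_j$, the shifted sequences $(\xi^A_{N_A(t)+n})_n$, $A\in\mathcal D_j$, therefore have their original joint law. It follows that $(V_i)$ is stationary with marginal law $\lambda$.

The two halves of $A$ receive $\frac12(N_A(t)\pm\sum_{n=1}^{N_A(t)}\xi^A_n)$ balls. Lemma 5.2(c) and induction give, uniformly in $j$,
$${\rm E}(N_A(t)-2^{-j}t)^4\le Ct^2.\tag{5.5}$$

We now show that $(V_i)$ satisfies (SM$_a$). Set
$$\mathsf P_j:=(\xi^A_n)_{n\le0,\,A\in\mathcal D_j},\qquad\mathsf F_j:=(\xi^A_{N_A(t)+n})_{n\ge1,\,A\in\mathcal D_j}.$$
Let $f$ and $f'$ be indicators depending on $(V_i)_{i\le0}$ and $(V_i)_{i>t}$ respectively. They are functions of $(\mathsf P_j)_j$ and $(\mathsf F_j)_j$. Each of the families $(\mathsf P_i)_{i\ge j}$ and $(\mathsf F_i)_{i\ge j}$ is independent of $\mathcal G_j$. So $f_j:={\rm E}(f\mid\mathcal G_j)$ depends only on $(\mathsf P_i)_{i<j}$, and $f'_j:={\rm E}(f'\mid\mathcal G_j)$ only on $(\mathsf F_i)_{i<j}$. Orthogonality of martingale differences gives
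$$\operatorname{cov}(f,f')=\sum_j{\rm E}\operatorname{cov}(f_{j+1},f'_{j+1}\mid\mathcal G_j).$$

Given $\mathcal G_j$, the maximal correlation of $\mathsf P_j$ and $\mathsf F_j$ is bounded by (5.4) with $n=1+\min_AN_A(t)$, by (S2). If $2^j>t^{1/8}$, this is at most $C(\log t)^{-a}$. If $2^j\le t^{1/8}$, the same bound holds unless some $N_A(t)<2^{-j-1}t$. By (5.5) that event has probability at most $C2^{5j}t^{-2}$. Hence
$$|\operatorname{cov}(f,f')|\le\frac C{(\log t)^a}\sum_j\|f_{j+1}-f_j\|_2\|f'_{j+1}-f'_j\|_2+\frac Ct\le\frac C{(\log t)^a}.$$

**Step 3: exact cancellation.** Let $t\ge1$. If $A\ne A'$, then ${\rm E}h_A(V_0)h_{A'}(V_t)=0$. To see this, integrate first over the sequence of the deeper cell, or of either cell if the levels agree.

For $A\in\mathcal D_j$ put $m:=2^j$ and $E_A:=\{V_0\in A,\ V_t\in A\}$. Then
$$c_A(t):={\rm E}h_A(V_0)h_A(V_t)=-m\,{\rm E}\{\mathbb I_{E_A}\psi_j(mN_A(t))\}.$$
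The covariance still to be supplied is $e_A(t):=-c_A(t)-\psi_j(t)/m$, that is,
$$e_A(t)=m\,{\rm E}\big[\mathbb I_{E_A}\{\psi_j(mN_A(t))-\psi_j(t)\}\big]+\frac{\psi_j(t)}m\{m^2{\rm P}(E_A)-1\}.$$
In the first term, split according to whether $|mN_A(t)-t|\le(t+L_j)/2$. By (5.3) and (5.5), this term is at most $Cm^5(t+L_j)^{-3/2}$ in modulus.

For the second term, let $A_i\in\mathcal D_i$ be the ancestors of $A$. Since $m\mathbb I_A=1+\sum_{i<j}\pm2^ih_{A_i}$,
$$m^2{\rm P}(E_A)-1=\sum_{i<j}4^ic_{A_i}(t).$$
The bound $|r_i(n)|\le C/n$ and Chebyshev's inequality give $|c_{A_i}(t)|\le C4^i/t$. So the second term is at most $Cm^3/(t(t+L_j))$ in modulus. Altogether,
$$16m^4|e_A(t)|\le Cm^9L_j^{-1/4}t^{-5/4}\le Cm_{k_0}^{-1}t^{-5/4}.$$

For large $k_0$, Lemma 5.2 provides further independent sign sequences $\zeta^A$ with covariances $16m^4e_A(t)$. By (S2), their joint maximal correlation at lag $t$ is $\mathcal O(t^{-1/4})$. Put
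$$g_i^*:=\sum_{j\ge0}\sum_{A\in\mathcal D_j}2^{-j-2}\zeta_i^Ah_A,\qquad\nu_i:=\tfrac12\delta_{V_i}+\tfrac12(1+g_i+g^*_i)\lambda.$$
As $|g_i|+|g^*_i|\le1$, each $\nu_i$ is a probability measure. Given everything constructed so far, let the $U_i$ be independent with laws $\nu_i$.

The sequence $(U_i)$ is stationary with marginal law $\lambda$, and it satisfies (SM$_a$) by (S2). For $t\geq1$, (5.2) gives
$${\rm E}h_A(U_0)h_{A'}(U_t)=\tfrac14\mathbb I_{\{A=A'\}}\{c_A(t)+\psi_j(t)/m+e_A(t)\}=0.$$
The $h_A$ and the constants span the dyadic step functions. Hence the $U_i$ are pairwise independent.

Let $\Pi$ be an independent unit Poisson process, and set $X_t:=U_{\Pi(t)}$. This stationary process has the two-dimensional laws of the refresh process. Given $\Pi$, the probabilities of a past and a future event depend on disjoint increments of $\Pi$, by stationarity of $U$. Therefore $\alpha_X(t)\le{\rm E}\,\alpha_U(\Pi(t))$, and $X$ satisfies (SM$_a$).

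**Step 4: properties (i) and (ii).** For centred $f$ we have $\sqrt T\,\hat G_T(f)=\sum_i\tau_if(U_i)$, where $\tau_i$ is the time which $\Pi$ spends at $i$ before $T$. In the discrete case $\tau_i=\mathbb I_{\{1\le i\le T\}}$. In both cases ${\rm E}(\sum_i\tau_i^2)^2\le CT^2$. Decompose
$$h_A(U_i)=\{h_A(U_i)-\nu_i(h_A)\}+\tfrac12h_A(V_i)+\tfrac12\int h_Ag^*_i\,d\lambda+\tfrac12\sum_l\int h_Ag^l_i\,d\lambda.$$

The first three terms give contributions to $\hat G_T(h_A)$ which are bounded in ${\rm L}^4$, by conditional independence and Lemma 5.2(c). So does each single chain, because $\int h_Ag_i^l\,d\lambda$ is a stable first-order autoregression with bounded martingale-difference innovations. The contributions of the chains are orthogonal, with variances at most $CJ_k^{-a}$, and these bounds are summable over $l$.

Thus $\hat G_T(h_A)^2$ is uniformly integrable. This extends to indicators of intervals, since ${\rm E}\hat G_T(f)^2\le2\int f^2d\lambda$. Property (i) follows from (S3).

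For (ii), let $T_k:=\lceil m_k^{76}J_k^{a-1}\rceil$. For each $l$ in $(40J_k,41J_k]$, cut $[1,T_k/2]$ into windows of $2^{l+1}$ integers, discarding the remainder. Call a window *successful* if chain $l$ is redrawn in its first half, the last such draw is non-zero, and there is no redraw in its second half.

These events are independent, with probabilities $(1-e^{-1})e^{-1}p_l$. Their probabilities sum to at least $c\sum_lT_k2^{-l}p_l\ge c$. So some window is successful with probability bounded away from zero.

On that event select one, without looking at the signs of the draws. Let $I$ be the interval of its last draw. With probability tending to one, the $\tau_i$ in its second half sum to at least $2^{l-1}$. The sign of the selected draw is still fair given all the other variables which define $\Pi$ and $(\nu_i)$. For at least one of its two values,
$$\Big|\sum_i\tau_i\{\nu_i(I)-\lambda(I)\}\Big|\ge\frac12\,\theta_l\,2^{l-1}\frac{J_k}{10}\ge c\sqrt{T_k}\,J_k^{(3-a)/2}.$$

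Finally, $I$ is independent of $V$ and $\Pi$, and $\nu_i(I)\le\frac12\mathbb I_I(V_i)+\lambda(I)$. So the remaining term $\sum_i\tau_i\{\mathbb I_I(U_i)-\nu_i(I)\}$ has second moment at most $CT_km_k^{-1/2}=o(T_k)$. Since $\log T_k\asymp J_k$ and $\lambda(I)\to0$, property (ii) holds with $\kappa=a-1$. This completes the proofs of Theorems 3.3 and 3.4. □
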